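# Sion's Theorem for the Lexicographic Order: Stable Ties, Twists and Formulas for the Values

Claude

*Autonomous unpublished manuscript*

We study zero-sum games on convex sets with payoffs in lexicographically ordered $\mathbb R^n$. The payoffs are quasi convex-concave and have a weak semicontinuity property that covers both level and componentwise semicontinuity. The minimax theorem of Caroff and Serea for level semicontinuous payoffs applies to a continuous payoff only if its first $n-1$ components are constant, and their componentwise version is false. We prove the minimax equality, with one compact strategy set, under a condition involving only optimal strategies and best replies to them. In finite dimension, and in any dimension for convex-concave payoffs, we then show that a configuration on two segments, called a twist, is the only obstruction: its absence from the leading components is necessary and sufficient for saddle points to exist in all compact convex subgames with all admissible tie-breaking components. For compact strategy sets and bounded payoffs that are separately continuous or convex-concave, we also obtain an exact criterion for an individual game to have a value. We apply the results to min-max control problems with two ordered continuous costs.

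**Keywords:** Lexicographic order, minimax theorem, saddle points, vectorial games.

**2020 Mathematics Subject Classification:** 49J35, 49K35, 90C47, 91A05.

## 1. Introduction

For $x,y\in\mathbb R^n$, write $x\prec y$ if $x\ne y$ and $x_j<y_j$ at the first index $j$ where they differ. Write $x\lesssim y$ if $x\prec y$ or $x=y$. Convexity and quasi convexity of vector functions refer to this total order. A function $f$ is *level lower semicontinuous* if all the sets $\{f\lesssim\lambda\}$ are closed, and *level upper semicontinuous* if $-f$ has this property.

Caroff and Serea extended Sion's theorem [14] as follows. The meaning of the infima and suprema is discussed in Subsection 2.1.

**Theorem 1.1.** ([3, Theorem 5.1]) *Let $U$ and $V$ be convex subsets of topological vector spaces, with $U$ compact. If $\Phi\colon U\times V\to\mathbb R^n$ is quasi convex and level lower semicontinuous in $u$, and quasi concave and level upper semicontinuous in $v$, then*
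$$\inf_{u\in U}\sup_{v\in V}\Phi(u,v)=\sup_{v\in V}\inf_{u\in U}\Phi(u,v).\tag{1}$$

For a separately continuous payoff, these hypotheses force the first $n-1$ components to be constant (Remark 2.5). Theorems 5.3 and 5.4 of [3] assert that, for bounded payoffs, semicontinuity of each component is enough. This is not so.

**Example 1.2.** Let $U=V=[-1,1]$ and $\Phi(u,v)=(uv,\,u+v)$. Both components are continuous and affine in each variable. The first component of $\max_v\Phi(u,v)$ is $|u|$, and that of $\min_u\Phi(u,v)$ is $-|v|$. Hence
$$\min_u\max_v\Phi=(0,1),\qquad \max_v\min_u\Phi=(0,-1).$$

The proof in [3] treats the lexicographic sublevel sets of a function with lower semicontinuous components as closed, which they need not be. We therefore ask which payoffs do satisfy (1). We work with a class of *admissible* payoffs containing those of all three theorems just quoted, and obtain the following answers.

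* **Theorem 3.2** proves (1), for compact $U$, when ties are *stable*. Level semicontinuity imposes a local extremum property at every point of $U\times V$. Stability requires it only at optimal strategies, against best replies. Theorem 1.1 is a special case.
* **Theorem 4.2** identifies the obstruction. In finite dimension, or for convex-concave payoffs, the leading components have no *twist* if and only if every admissible way of breaking their ties gives a saddle point in every compact convex subgame.
* **Theorem 5.1 and Corollary 5.3** make no assumption on ties. For compact strategy sets and bounded admissible payoffs that are separately continuous or convex-concave, they express both sides of (1) through scalar games and determine when the two sides agree.
* **Theorem 5.5** fixes compact metrisable strategy sets in locally convex spaces and an admissible convex-concave leading payoff with a saddle point. It characterises when every continuous convex-concave last component gives a value, and when every one gives a saddle point.

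The failure of the minimax theorem for the lexicographic order is an old observation; see Fishburn [5] and Komornik [8]. Positive results for functions with values in a linearly ordered set, under semicontinuity with respect to that order, are found in [4, 8]. For finite games, conditions for lexicographic equilibria are given by Bürgin [2] and Lahiri [10]. Finite lexicographic games and their reduction to scalar games were also studied by Podinovskii and by Beltadze. We have not consulted that work and claim no priority for matrix games.

Two of our tools are borrowed. Section 3 combines Browder's selection argument [1] with the idea of securing a payoff locally, as in Reny [11, 12]. Lemma 5.2 belongs to the connectedness method of Joó, Komornik and König [7, 8, 9].

Section 2 fixes the definitions. Stable ties are treated in Section 3, twists in Section 4, and the two values in Section 5. Section 6 returns to the control problem of [3].

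## 2. Preliminaries

All spaces are Hausdorff. Strategy sets are nonempty convex subsets of real topological vector spaces. For $x\in\mathbb R^n$ and $0\le k\le n$ we put $x^k=(x_1,\dots,x_k)$, and we use the same notation for functions. Thus $f^0$ is constant. The symbol $(x,y]$ denotes $\{(1-s)x+sy\mid 0<s\le1\}$.

### 2.1. Infimum and supremum

We take infima and suprema in the Dedekind completion of $(\mathbb R^n,\lesssim)$, with both endpoints included. Whenever $a\prec b$ in the completion, some $\lambda\in\mathbb R^n$ satisfies $a\prec\lambda\prec b$.

**Remark 2.1.** The vector infimum of [3, Definition 2.1] agrees with ours when the first $n-1$ successive coordinate infima are attained and the last is finite. This covers Example 1.2 and Section 6. In other cases that definition uses lower limits and need not give a greatest lower bound.

For noncompact $V$, Theorem 1.1 needs the order-theoretic reading. Indeed, let $U=[0,1]$, $V=[1,\infty)$ and $\Phi(u,v)=(-1/\lfloor v\rfloor,\,|u-e(v)|)$, where $e(v)\in\{0,1\}$ is the parity of $\lfloor v\rfloor$. The hypotheses hold, but the definition of [3] gives $(0,1/2)$ and $(0,0)$ for the two sides of (1).

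### 2.2. Fibrewise semicontinuity

**Definition 2.2.** A function $f\colon X\to\mathbb R^n$ is *fibrewise lower semicontinuous* if, for each $1\le k\le n$, the restriction of $f_k$ to every fibre $\{f^{k-1}=c\}$ is lower semicontinuous. It is *fibrewise upper semicontinuous* if $-f$ is fibrewise lower semicontinuous.

Semicontinuity of all components implies the corresponding fibrewise property. On a nonempty compact set, a fibrewise lower semicontinuous function attains its lexicographic minimum, as one sees by minimising the components in turn.

**Lemma 2.3.** *Let $f\colon X\to\mathbb R^n$.*

(i) *Suppose that $f$ is fibrewise lower semicontinuous and that $x$ is a local minimiser of $f^{k-1}$. If $f^k(x)\succ\mu$, then $f^k\succ\mu$ near $x$.*

(ii) *Suppose that $f$ is fibrewise upper semicontinuous, $k<n$, and $f^k\lesssim c$ on $X$. Then $\{f^k=c,\ f_{k+1}\ge a\}$ is closed for every $a\in[-\infty,\infty)$.*

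(iii) *If $X$ is a segment and $f$ is convex, then $f$ is fibrewise upper semicontinuous.*

**Proof.** (i) Near $x$ we have $f^{k-1}\gtrsim f^{k-1}(x)$, which suffices if $f^{k-1}(x)\succ\mu^{k-1}$. Otherwise $f^{k-1}(x)=\mu^{k-1}$ and $f_k(x)>\mu_k$. Nearby points in the fibre of $x$ then satisfy $f_k>\mu_k$, and the other nearby points satisfy $f^{k-1}\succ\mu^{k-1}$.

(ii) Put $X_j=\{f^j=c^j\}$. For $1\le j\le k$ we have $f_j\le c_j$ on $X_{j-1}$. Hence $X_j=\{x\in X_{j-1}\mid f_j(x)\ge c_j\}$ is closed in $X_{j-1}$. So $X_k$ is closed, and $f_{k+1}$ is upper semicontinuous on it.

(iii) If a fibre of $f^{k-1}$ is an interval, then $f_k$ is convex on it. It is therefore upper semicontinuous there, and each of its level sets there is an interval or has at most two points. By induction all fibres are intervals or finite sets, and the assertion follows. □

**Proposition 2.4.** *A function $f\colon X\to\mathbb R^n$ is level lower semicontinuous if and only if it is fibrewise lower semicontinuous and every point of $X$ is a local minimiser of $f^{n-1}$.*

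**Proof.** Sufficiency is Lemma 2.3(i) with $k=n$. Conversely, let $f$ be level lower semicontinuous. For $c\in\mathbb R^k$, the set
$$\{f^k\lesssim c\}=\bigcap_{\delta>0}\{f\lesssim(c^{k-1},c_k+\delta,0,\dots,0)\}$$
is closed. This gives fibrewise lower semicontinuity. For $c\in\mathbb R^{n-1}$, the set
$$\{f^{n-1}\prec c\}=\bigcap_{r\in\mathbb R}\{f\lesssim(c,r)\}$$
is also closed. Taking $c=f^{n-1}(x)$ shows that $x$ is a local minimiser. □

**Remark 2.5.** A continuous real function on a connected space is constant if every point is a local minimiser, because its strict sublevel sets are open and closed. Apply this to the components in turn and to both variables. It follows that $\Phi^{n-1}$ is constant for every separately continuous $\Phi$ covered by Theorem 1.1.

### 2.3. Admissible payoffs

**Definition 2.6.** A payoff $\Phi\colon U\times V\to\mathbb R^n$ is *admissible* if

(i) $\Phi(\cdot,v)$ is quasi convex and fibrewise lower semicontinuous for every $v$;

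(ii) $\Phi(u,\cdot)$ is quasi concave and fibrewise upper semicontinuous for every $u$.

Admissibility passes to the truncations $\Phi^k$ and to products of convex subsets. It is also preserved when the players are exchanged, that is, when $\Phi$ is replaced by $(v,u)\mapsto-\Phi(u,v)$. Arguments "by symmetry" refer to this exchange. Quasi convexity makes both the weak and the strict sublevel sets convex.

For the game with payoff $\Phi^k$, put
$$F^k(u)=\sup_v\Phi^k(u,v),\quad G^k(v)=\inf_u\Phi^k(u,v),\quad \alpha^k=\inf_uF^k(u),\quad\beta^k=\sup_vG^k(v).$$
We omit the superscript when $k=n$. The sets of optimal strategies and of best replies are
$$U_k=\{u\mid F^k(u)=\alpha^k\},\qquad R_k(u)=\{v\mid\Phi^k(u,v)=F^k(u)\},$$
$$V_k=\{v\mid G^k(v)=\beta^k\},\qquad S_k(v)=\{u\mid\Phi^k(u,v)=G^k(v)\}.$$
For $k=0$ these are the whole strategy sets. If $V$ is compact and (ii) holds, the suprema defining $F^k$ are attained. In that case $F^k$ is the truncation of $F=(F_1,\dots,F_n)\colon U\to\mathbb R^n$. The symmetric statement holds for $G$.

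We always have $\beta\lesssim\alpha$. The game *has a value* if $\alpha=\beta$. A *saddle point* is a pair $(\bar u,\bar v)$ such that $\Phi(\bar u,v)\lesssim\Phi(\bar u,\bar v)\lesssim\Phi(u,\bar v)$ for all $u,v$. One exists exactly when $\alpha=\beta$ and $U_n,V_n$ are nonempty. The set of saddle points is then $U_n\times V_n$.

## 3. Sion's theorem with stable ties

**Definition 3.1.** The ties of $\Phi$ are *stable at level $k$* if

(i) every $u\in U_k$ is a local minimiser of $\Phi^k(\cdot,v)$ for each $v\in R_k(u)$;

(ii) every $v\in V_k$ is a local maximiser of $\Phi^k(u,\cdot)$ for each $u\in S_k(v)$.

This property depends only on $\Phi^k$.

**Theorem 3.2.** *Let $U$ be compact, and let $\Phi\colon U\times V\to\mathbb R^n$ be admissible, with stable ties at levels $1,\dots,n-1$. Then (1) holds. If $V$ is also compact, then $\Phi$ has a saddle point.*

By Proposition 2.4, this contains Theorem 1.1. For $n=1$ it is Sion's theorem. The proof rests on the following lemma, which uses no compactness.

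**Lemma 3.3.** *Let $\Phi$ be admissible, with stable ties at levels $1,\dots,n-1$. Let $\lambda\in\mathbb R^n$, and suppose that for every $u'$ there is $v'$ with $\Phi^{n-1}(u',v')\gtrsim\lambda^{n-1}$. If $F(u)\succ\lambda$, then there is $v\in V$ such that $\Phi(\cdot,v)\succ\lambda$ near $u$.*

**Proof.** Let $j$ be the least index for which some $v$ satisfies $\Phi^j(u,v)\succ\lambda^j$, and fix such a $v$. We claim that $u$ is a local minimiser of $\Phi^{j-1}(\cdot,v)$. This is trivial for $j=1$. For $j>1$, minimality gives
$$\Phi^{j-1}(u,v)=F^{j-1}(u)=\lambda^{j-1}.$$
The assumption on $\lambda$ gives $\alpha^{j-1}\gtrsim\lambda^{j-1}$. Thus $u\in U_{j-1}$ and $v\in R_{j-1}(u)$, and stability proves the claim.

By Lemma 2.3(i), $\Phi^j(\cdot,v)\succ\lambda^j$ near $u$. Hence $\Phi(\cdot,v)\succ\lambda$ there. □

**Proof of Theorem 3.2.** Suppose that $\beta\prec\lambda\prec\alpha$ for some $\lambda\in\mathbb R^n$. Lemma 3.3 applies at every $u$. By compactness there are an open cover $O_1,\dots,O_p$ of $U$ and points $v_1,\dots,v_p$ such that $\Phi(\cdot,v_i)\succ\lambda$ on $O_i$.

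Let $Y=\operatorname{co}\{v_1,\dots,v_p\}$, choose a subordinate partition of unity $(\rho_i)$, and put $\tau(u)=\sum_i\rho_i(u)v_i$. The map $\tau\colon U\to Y$ is continuous, and quasi concavity gives
$$\Phi(u,\tau(u))\succ\lambda\qquad(u\in U).$$
The symmetric form of Lemma 3.3, applied to the original game, and the compactness of $Y$ give in the same way a continuous map $\sigma\colon Y\to U$ with
$$\Phi(\sigma(v),v)\prec\lambda\qquad(v\in Y).$$
By Brouwer's theorem, $\tau\circ\sigma$ has a fixed point $v$. The two inequalities contradict each other at $(\sigma(v),v)$. This proves (1).

Now let $V$ be compact. We show by induction on $n$ that $U_n\neq\emptyset$. We may assume that $U_{n-1}\ne\emptyset$, so that $c=\alpha^{n-1}$ belongs to $\mathbb R^{n-1}$. Since the suprema over $V$ are attained, Lemma 3.3 applies to $\lambda=(c,r)$ for every real $r$. Hence the sets
$$\{u\in U\mid F(u)\lesssim(c,r)\}=\{u\in U_{n-1}\mid F_n(u)\le r\}$$
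are closed. The nonempty ones form a chain of compact sets, and any common point minimises $F$. By symmetry $V_n\ne\emptyset$. Together with (1), this gives a saddle point. □

## 4. Twists: a necessary and sufficient condition

Our next condition can be checked without computing optimal strategies.

**Definition 4.1.** A payoff $\Psi$ has a *twist* if there are $u_0,u_1\in U$, $v_0,v_1\in V$ and a vector $c$ such that either
$$\Psi(u_0,\cdot)=c\ \text{ on }[v_0,v_1],\quad \Psi(\cdot,v_0)\gtrsim c\ \text{ on }[u_0,u_1],\quad \Psi(\cdot,v_1)\prec c\ \text{ on }(u_0,u_1],\tag{2}$$
or, symmetrically,
$$\Psi(\cdot,v_0)=c\ \text{ on }[u_0,u_1],\quad \Psi(u_0,\cdot)\lesssim c\ \text{ on }[v_0,v_1],\quad \Psi(u_1,\cdot)\succ c\ \text{ on }(v_0,v_1].\tag{3}$$

The first component in Example 1.2 satisfies (2) with $u_0=v_0=0$, $u_1=-1$ and $v_1=1$.

**Theorem 4.2.** *Let $\Psi\colon U\times V\to\mathbb R^m$ be admissible. Assume either that $U$ and $V$ are finite dimensional, or that $\Psi$ is convex in $u$ and concave in $v$. The following are equivalent.*

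(a) *None of $\Psi^1,\dots,\Psi^m$ has a twist.*

(b) *For every $k\le m$, all nonempty compact convex sets $U'\subset U$ and $V'\subset V$, and every $\varphi\colon U'\times V'\to\mathbb R$ such that $(\Psi^k,\varphi)$ is admissible, the payoff $(\Psi^k,\varphi)$ has a saddle point on $U'\times V'$.*

(c) *Every game as in* (b) *in which $U'$ and $V'$ are segments has a value.*

In particular, in finite dimension or in the convex-concave case, [3, Theorem 5.4] becomes true if one assumes that none of $\Phi^1,\dots,\Phi^{n-1}$ has a twist. We first show how a twist produces a game without a value.

**Lemma 4.3.** *Let $\Psi$ be admissible, and let $k$ be the least index such that $\Psi^k$ has a twist. On some product of two segments there is a function $\varphi$, taking two values, such that $(\Psi^k,\varphi)$ is admissible and has no value.*

**Proof.** By symmetry assume that $\Psi^k$ satisfies (2). Parametrise the two segments by $s,t\in[0,1]$. Write $\psi(s,t)$ for $\Psi^k$ in these coordinates, and put $\chi=\psi^{k-1}$ and $d=c^{k-1}$.

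*Step 1. After shortening $[u_0,u_1]$, the set $\{t\mid\psi(s,t)\prec c\}$ is open in $[0,1]$ for every $s$.*

For $k=1$ this is upper semicontinuity, so let $k>1$. The set $\{s\mid\chi(s,1)\prec d\}$ is an interval not containing $0$. If $0$ were in its closure, $\chi$ would satisfy (2) on a shorter segment, contrary to the choice of $k$. Moving $u_1$ towards $u_0$, which preserves (2) for $\psi$, we may thus assume that $\chi(\cdot,1)\gtrsim d$. Since also $\chi(\cdot,0)\gtrsim d$, quasi concavity gives $\chi\gtrsim d$ on the whole square.

Let $\psi(s,t)\prec c$. Then $\chi(s,t)=d$ and $\psi_k(s,t)<c_k$. Quasi convexity gives $\chi(\cdot,t)=d$ on $[0,s]$. The interval $\{t'\mid\chi(s,t')\succ d\}$ does not contain $t$. If $t$ were in its closure, then, because $\chi(0,\cdot)=d$, the function $\chi$ would satisfy (3) on the product of $[0,s]$ and a segment starting at $t$. This is again excluded. Hence $\chi(s,\cdot)=d$ near $t$, and fibrewise upper semicontinuity gives $\psi_k(s,\cdot)<c_k$ near $t$.

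*Step 2. Construction of $\varphi$.*

The sets $N_t=\{s\mid\psi(s,t)\prec c\}$ are intervals not containing $0$, with $N_0=\emptyset$ and $N_1=(0,1]$. They increase with $t$, because $\psi(s,0)\gtrsim c$ and $\psi(s,\cdot)$ is quasi concave. Put
$$Q_t=\operatorname{co}(\{0\}\cup N_t)\quad(t<1),\qquad Q_1=N_1,\qquad P_s=\{t\mid s\notin Q_t\}.$$
Every $Q_t$ is a nonempty interval, on which $\psi(\cdot,t)\lesssim c$ by quasi convexity. Every $P_s$ is also a nonempty interval. Indeed $P_0=\{1\}$, and for $s>0$ the set $P_s$ is an initial interval containing $0$, since $Q_t\setminus\{0\}$ increases with $t$.

Define $\varphi(s,t)=1$ if $\psi(s,t)=c$ and $s\notin Q_t$, and $\varphi(s,t)=0$ otherwise. The payoff $H=(\psi,\varphi)$ satisfies
$$H(s,t)\lesssim(c,0)\ \text{ if }s\in Q_t,\qquad H(s,t)\gtrsim(c,1)\ \text{ if }s\notin Q_t.$$
Its lower value is therefore at most $(c,0)$, and its upper value is at least $(c,1)$.

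*Step 3. The payoff $H$ is admissible.*

Each sublevel set of $H(\cdot,t)$ is either $Q_t$ or a weak or strict sublevel set of $\psi(\cdot,t)$. Each superlevel set of $H(s,\cdot)$ is either $P_s$ or a weak or strict superlevel set of $\psi(s,\cdot)$. All these sets are convex. It remains to check the semicontinuity of $\varphi$ on the fibres where $\psi=c$, since $\varphi$ vanishes on the others.

Fix $t$. The zero set of $\varphi(\cdot,t)$ in the fibre $\{s\mid\psi(s,t)=c\}$ is empty if $t=1$, and equals $\{0\}$ if $N_t=\emptyset$. In the remaining case it is the intersection of the fibre with $[0,a]$, for any $a\in N_t$. It is thus relatively closed, which gives lower semicontinuity.

Fix $s$, and suppose that $\psi(s,t)=c$ and $\varphi(s,t)=0$. Then $t<1$, and either $s=0$ or $s<s'$ for some $s'\in N_t$. In both cases $s\in Q_{t'}$ for all $t'$ near $t$; in the second case this follows from Step 1. So the zero set of $\varphi(s,\cdot)$ is relatively open in the fibre, which gives upper semicontinuity. □

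**Proof of Theorem 4.2.** Clearly (b) implies (c), and Lemma 4.3 shows that (c) implies (a).

Assume (a). We prove (b) by induction on $k$, the case $k=0$ being Theorem 3.2 with $n=1$. All optimal strategies and best replies below refer to $U'\times V'$. By Theorem 3.2, it suffices to prove stability at each level $1\le j\le k$.

By the induction hypothesis, $\Psi^j=(\Psi^{j-1},\Psi_j)$ has a saddle point. Let $c$ be its value and choose $v_0\in V_j$, so that $\Psi^j(\cdot,v_0)\gtrsim c$ on $U'$. Let $u_0\in U_j$ and $v_1\in R_j(u_0)$. Then $\Psi^j(u_0,\cdot)\lesssim c$, with equality at $v_0$ and $v_1$. By quasi concavity, equality holds on $[v_0,v_1]$.

Suppose that $u_0$ is not a local minimiser of $\Psi^j(\cdot,v_1)$. Then $u_0$ lies in the closure of the convex set
$$N=\{u\in U'\mid\Psi^j(u,v_1)\prec c\}.$$
In finite dimension, choose $u_1$ in the relative interior of $N$. Then $(u_0,u_1]\subset N$ by [13, Theorem 6.1]. In the convex-concave case, any $u_1\in N$ has this property, because for $0<s\le1$
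$$\Psi^j((1-s)u_0+su_1,v_1)\lesssim(1-s)c+s\Psi^j(u_1,v_1)\prec c.$$
In either case $\Psi^j$ satisfies (2), a contradiction. The second half of stability follows by symmetry. □

The theorem applies to many smooth payoffs excluded by Remark 2.5.

**Example 4.4.** On $\mathbb R^p\times\mathbb R^q$ consider
$$\Psi(u,v)=\tfrac12\langle Pu,u\rangle+\langle Cu,v\rangle-\tfrac12\langle Qv,v\rangle+\langle a,u\rangle+\langle b,v\rangle,$$
where $P$ and $Q$ are symmetric and positive semidefinite. Then the conditions of Theorem 4.2 hold if and only if
$$\ker P\subset\ker C\quad\text{and}\quad\ker Q\subset\ker C^{T}.$$

Indeed, the first condition in (2) forces $d=v_1-v_0\in\ker Q$. If $C^Td=0$, it also forces $\langle b,d\rangle=0$. Then $\Psi(\cdot,v_0)=\Psi(\cdot,v_1)$, which contradicts the other two conditions.

Conversely, let $Qd=0$ and $C^Td\ne0$. Choose $u_0$ with $\langle Cu_0+b,d\rangle=0$, so that $\Psi(u_0,\cdot)$ is constant on $\mathbb Rd$. Put $v_0=-rd$ and $v_1=rd$. For large $r$, the derivative in $u$ in the direction $-C^Td$ is positive at $(u_0,v_0)$ and negative at $(u_0,v_1)$. This gives (2). Twists of type (3) are treated symmetrically.

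## 5. The upper and lower values

An individual game may have a value even when twists are present. To decide this, we compute both sides of (1). Introduce the sets of *common best replies*
$$E_k=\bigcap_{u\in U_k}R_k(u),\qquad D_k=\bigcap_{v\in V_k}S_k(v).$$
Call $\Phi$ *regular* if each $\Phi(\cdot,v)$ is fibrewise upper semicontinuous on every segment of $U$, and each $\Phi(u,\cdot)$ is fibrewise lower semicontinuous on every segment of $V$. Separately continuous payoffs are regular. So are convex-concave payoffs, by Lemma 2.3(iii).

**Theorem 5.1.** *Let $\Phi$ be admissible and regular, and let $0\le k<n$. If $V$ is compact and $U_k\ne\emptyset$, then $E_k$ is nonempty, compact and convex, and*
$$\inf_{u\in U_k}F_{k+1}(u)=\inf_{u\in U_k}\max_{v\in E_k}\Phi_{k+1}(u,v)=\max_{v\in E_k}\inf_{u\in U_k}\Phi_{k+1}(u,v).\tag{4}$$
*If $U$ is compact and $V_k\neq\emptyset$, then $D_k$ is nonempty, compact and convex, and*
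$$\sup_{v\in V_k}G_{k+1}(v)=\sup_{v\in V_k}\min_{u\in D_k}\Phi_{k+1}(u,v)=\min_{u\in D_k}\sup_{v\in V_k}\Phi_{k+1}(u,v).\tag{5}$$

When finite, the left sides of (4) and (5) are the last coordinates of $\alpha^{k+1}$ and $\beta^{k+1}$. Each is thus the value of a scalar game, but the two games are played on different rectangles.

We use an intersection form of the minimax theorem for functions that are upper semicontinuous in both variables (cf. [8, 9]), and include its proof.

**Lemma 5.2.** *Let $X$ be convex and $Y$ compact and convex. For each $x\in X$, let $Z(x)\subset Y$ be nonempty, closed and convex. Suppose that, for every $y$, the set $\{x\mid y\notin Z(x)\}$ is convex and meets each segment of $X$ in a relatively open set. Then $\bigcap_xZ(x)\ne\emptyset$.*

**Proof.** We first show that any two of the sets meet. Write $Z_t=Z((1-t)x_0+tx_1)$ and suppose that $Z_0\cap Z_1=\emptyset$. The convexity assumption gives $Z_t\subset Z_r\cup Z_s$ whenever $r\le t\le s$. Being connected, each $Z_t$ lies in exactly one of $Z_0$ and $Z_1$. Thus the sets $I_j=\{t\mid Z_t\subset Z_j\}$, $j=0,1$, are nonempty and partition $[0,1]$.

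If $t\in I_0$ and $r\le t$, then $Z_t\subset Z_r\cup Z_1$. Hence $Z_t\subset Z_r$ and $r\in I_0$. So $I_0$ is an initial interval along which the compact sets $Z_t$ decrease. Let $y$ belong to all of them. The set $\{t\mid y\in Z_t\}$ is closed, so it contains $\sup I_0$. As $y\in Z_0$, it follows that $\sup I_0\in I_0$. Thus $I_0$ is closed, and likewise $I_1$. This is impossible.

For any $x_0$, the sets $Z(x)\cap Z(x_0)$ now satisfy the hypotheses with $Z(x_0)$ in place of $Y$. Induction gives the finite intersection property, and compactness completes the proof. □

**Proof of Theorem 5.1.** By symmetry it suffices to prove the first assertion. Put $c=\alpha^k\in\mathbb R^k$ and $a=\inf_{U_k}F_{k+1}\in[-\infty,\infty)$. The set
$$U_k=\{u\mid\Phi^k(u,v)\lesssim c\text{ for all }v\}$$
is convex. For $u\in U_k$ define
$$Z(u)=\{v\mid\Phi^k(u,v)=c,\ \Phi_{k+1}(u,v)\ge a\}.$$
This set contains every maximiser of $\Phi(u,\cdot)$. Both $Z(u)$ and $R_k(u)$ are convex by quasi concavity and closed by Lemma 2.3(ii). In particular, $E_k$ is compact and convex.

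Fix $v$. On $U_k$, the condition $v\notin Z(u)$ means $\Phi^{k+1}(u,v)\prec(c,a)$ if $a$ is finite, and $\Phi^k(u,v)\prec c$ if $a=-\infty$. It therefore defines a convex set. By regularity and Lemma 2.3(ii), the complement of this set is closed on each segment of $U_k$.

Lemma 5.2 now gives $\bar v\in E_k$ with $\Phi_{k+1}(\cdot,\bar v)\ge a$ on $U_k$. On the other hand, $\Phi_{k+1}(u,v)\le F_{k+1}(u)$ for $u\in U_k$ and $v\in E_k\subset R_k(u)$. Hence
$$a\le\inf_{U_k}\Phi_{k+1}(\cdot,\bar v)\le\sup_{E_k}\inf_{U_k}\Phi_{k+1}\le\inf_{U_k}\max_{E_k}\Phi_{k+1}\le a.$$
The inner maximum exists because $E_k$ is a compact subset of a fibre of $\Phi^k(u,\cdot)$. □

**Corollary 5.3.** *Let $U,V$ be compact, and let $\Phi$ be admissible and regular, with bounded components. Then $\Phi$ has a value if and only if $\Phi^{n-1}$ has a saddle point and*
$$\inf_{U_{n-1}}\max_{E_{n-1}}\Phi_n=\sup_{V_{n-1}}\min_{D_{n-1}}\Phi_n.\tag{6}$$
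*For $n=2$, the first condition always holds.*

**Proof.** If $\Phi^{n-1}$ has a saddle point, with value $c$, then Theorem 5.1 gives $\alpha=(c,a)$ and $\beta=(c,b)$, where $a$ and $b$ are the two sides of (6). For $n=2$ such a saddle point exists by Sion's theorem.

Suppose that $\Phi^{n-1}$ has none. Let $k<n-1$ be the largest index for which $\Phi^k$ has a saddle point. Let $c$ be its value and put $a=\inf_{U_k}F_{k+1}$. Then
$$G^{k+1}(v)\lesssim(c,a)\lesssim F^{k+1}(u)\qquad\text{for all }u,v.$$
Since $\Phi^{k+1}$ has no saddle point, one of these two inequalities is always strict. If it is the second, every vector $(c,a,r,\dots,r)\in\mathbb R^n$ with $r$ sufficiently large lies between $G(v)$ and $F(u)$ for all $u,v$. If it is the first, the same holds with $-r$ in place of $r$. Hence $\beta\prec\alpha$. □

**Remark 5.4.** Regularity cannot be omitted from Theorem 5.1, even under the hypotheses of [3, Theorem 5.4]. On $[-1,1]^2$ let
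$$\Phi(u,v)=\bigl(-v^+\mathbf 1_{\{u\le0\}}-v^-u^+,\ |v|\bigr).$$
This payoff is lexicographically monotone in each variable. Its components are lower semicontinuous in $u$ and continuous in $v$. We have $F\equiv(0,1)$ and $E_1=\{0\}$, so (4) would read $1=0$ for $k=1$.

For convex-concave leading payoffs we can keep the strategy sets fixed and use only continuous tie-breaking components.

**Theorem 5.5.** *Let $U,V$ be compact metrisable convex subsets of locally convex spaces. Let $\Psi\colon U\times V\to\mathbb R^m$ be admissible and convex-concave, with nonempty set of saddle points $A\times B$. Let $E=E_m$ and $D=D_m$ be its sets of common best replies, and let $\mathcal C$ be the class of continuous convex-concave real functions on $U\times V$.*

(i) *The payoff $(\Psi,\varphi)$ has a value for every $\varphi\in\mathcal C$ if and only if $E=\overline B$ and $D=\overline A$. If this fails, there is a continuous linear function $\varphi$ of one variable for which no value exists.*

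(ii) *The payoff $(\Psi,\varphi)$ has a saddle point for every $\varphi\in\mathcal C$ if and only if the ties of $\Psi$ are stable at level $m$. This is equivalent to*
$$R_m(u)=B\ \text{ for all }u\in A,\qquad S_m(v)=A\ \text{ for all }v\in B.\tag{7}$$

**Proof.** Let $c$ be the value of $\Psi$. Since $\Psi=c$ on $A\times B$, we have $A\subset D$ and $B\subset E$. For $\varphi\in\mathcal C$, the payoff $(\Psi,\varphi)$ is convex-concave, admissible and regular. By Theorem 5.1, the sets $D,E$ are compact and the two values are
$$\Bigl(c,\ \inf_A\max_E\varphi\Bigr)\quad\text{and}\quad\Bigl(c,\ \min_D\sup_B\varphi\Bigr).$$

(i) If $E=\overline B$ and $D=\overline A$, both last coordinates equal $\min_D\max_E\varphi$ by continuity. If $v_1\in E\setminus\overline B$, choose a continuous linear functional $\ell$ with $\ell(v_1)>\sup_B\ell$. The two values differ for $\varphi(u,v)=\ell(v)$. The case $D\ne\overline A$ is symmetric.

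(ii) Let $u\in A$ and $v\in R_m(u)$. By convexity, $u$ is a local minimiser of $\Psi(\cdot,v)$ if and only if it is a global one, that is, if and only if $v\in B$. With the symmetric statement, this shows that stability is equivalent to (7).

Assume (7). Then $A=D$ and $B=E$ are compact and convex, so $\varphi$ has a saddle point on $A\times B$. A player who deviates to a strategy outside $A$, respectively $B$, is strictly worse off in terms of $\Psi$. The point is therefore a saddle point of $(\Psi,\varphi)$ on $U\times V$.

If (7) fails, we may assume that there are $u_0\in A$ and $v_1\in R_m(u_0)\setminus B$. Since $U$ is compact and metrisable, countably many continuous linear functionals $\ell_j$ separate its points. For sufficiently small $\varepsilon_j>0$, the function
$$p(u)=\sum_j\varepsilon_j\,\ell_j(u-u_0)^2$$
is continuous and convex, and $u_0$ is its only minimiser. Construct $q$ on $V$ in the same way, with $v_1$ as its only minimiser, and let $\varphi(u,v)=p(u)-q(v)$.

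A saddle point $(u,v)$ of $(\Psi,\varphi)$ would belong to $A\times B$. Then $u$ would minimise $p$ on $S_m(v)$, which contains $u_0$, so $u=u_0$. Next, $v$ would minimise $q$ on $R_m(u_0)$, so $v=v_1\notin B$. This is a contradiction. □

The two criteria are different. For $\Psi=-uv$ on $[0,1]^2$ we have $A=D=[0,1]$ and $B=E=\{0\}$, but $R_1(0)=[0,1]$. Accordingly, $(-uv,\,u+v)$ has the value $(0,0)$ and no saddle point.

## 6. Application to min-max control problems with ordered costs

### 6.1. The linearised game

We use the setting of [3, Section 6], which follows [6]. Two players control the systems
$$\dot x=f(t,x,u),\qquad \dot y=g(t,y,v),\qquad t\in[t_0,T],$$
from fixed initial states, with $t_0<T$. The control sets are compact metric spaces. The functions $f,g$ are bounded, uniformly continuous, and Lipschitz in time and state uniformly in the controls.

Let $\Theta^1$ be the closed convex hull of the pairs $\gamma=(\gamma_1,\gamma_2)$ formed by the normalised occupation measure of $(t,x_t,u_t)$ and the Dirac mass at $x_T$. Define the set $\Theta^2$ of pairs $\eta$ in the same way for the second player. All these measures are carried by fixed compact sets, so $\Theta^1$ and $\Theta^2$ are convex, weak* compact and metrisable.

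Write $\gamma_{1,t}$ and $\eta_{1,t}$ for the disintegrations with respect to time. For bounded continuous functions $h_i,l_i$, $i=1,2$, put
$$J_i(\gamma,\eta)=\int_{t_0}^T\!\!\iint h_i(t,x,u,y,v)\,\gamma_{1,t}(dx\,du)\,\eta_{1,t}(dy\,dv)\,dt+\iint l_i(x,y)\,\gamma_2(dx)\,\eta_2(dy).$$
Each $J_i$ is bounded and affine in each variable. It is separately continuous by [3, Proposition 6.2(1)], applied to each player. Thus $J=(J_1,J_2)$ is admissible and regular. Its upper and lower values are denoted by $\Lambda^+$ and $\Lambda^-$.

**Example 6.1.** Take $\dot x=u$ and $\dot y=v$ on $[0,1]$, with $u,v\in[-1,1]$ and $x_0=y_0=0$. Let $h=0$, and let $l=(xy,\,x+y)$ on $[-1,1]^2$, extended to a bounded continuous function. Then $J=(\bar x\bar y,\,\bar x+\bar y)$, where the means $\bar x$ of $\gamma_2$ and $\bar y$ of $\eta_2$ range over $[-1,1]$. Example 1.2 gives $\Lambda^\pm=(0,\pm1)$. So the equality $\Lambda^+=\Lambda^-$ asserted in [3, Theorem 6.5] can fail.

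### 6.2. The values and saddle points

Let $\lambda_1$ be the value of the scalar game $J_1$, and let $A\times B$ be its set of saddle points, which is nonempty, compact and convex. The common best replies are
$$E=\{\eta\mid J_1(\gamma,\eta)=\lambda_1\ \ \forall\gamma\in A\},\qquad D=\{\gamma\mid J_1(\gamma,\eta)=\lambda_1\ \ \forall\eta\in B\}.$$

**Theorem 6.2.** *In the setting of Subsection 6.1, the following hold.*

(i) $\displaystyle\Lambda^+=\Bigl(\lambda_1,\ \min_{\gamma\in A}\max_{\eta\in E}J_2\Bigr)$ *and* $\displaystyle\Lambda^-=\Bigl(\lambda_1,\ \max_{\eta\in B}\min_{\gamma\in D}J_2\Bigr)$.

(ii) *For fixed $(h_1,l_1)$, we have $\Lambda^+=\Lambda^-$ for all bounded continuous $(h_2,l_2)$ if and only if $E=B$ and $D=A$.*

(iii) *If, in the game $J_1$, every best reply to an optimal strategy of either player is itself optimal, then $J$ has a saddle point for all bounded continuous $(h_2,l_2)$.*

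**Proof.** (i) Apply Theorem 5.1 with $k=1$. The outer extrema in the scalar games are attained by compactness and semicontinuity.

(ii) If $E=B$ and $D=A$, both second coordinates in (i) equal the value of $J_2$ on $A\times B$.

Suppose that $E\neq B$. Separation gives a weak* continuous linear functional $\ell$ with $\max_E\ell>\max_B\ell$. It has the form
$$\ell(\eta)=\int p\,d\eta_1+\int q\,d\eta_2,$$
where $p(t,y,v)$ and $q(y)$ are continuous on the compact sets carrying the measures. Extend $p,q$ to bounded continuous functions and take $h_2=p/(T-t_0)$ and $l_2=q$. Then $J_2(\gamma,\eta)=\ell(\eta)$, and (i) gives $\Lambda^-\prec\Lambda^+$. The case $D\ne A$ is symmetric.

(iii) The assumption makes the ties of $J$ stable at level $1$, so Theorem 3.2 applies. □

Since $J_1$ is affine in each variable, $E$ and $D$ are faces of $\Theta^2$ and $\Theta^1$. Consequently, if a player's optimal strategy for the first cost is unique and is not an extreme point, some continuous second cost leaves the game without a value.

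## References

[1] F. E. Browder: *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. 177 (1968) 283–301.

[2] V. Bürgin: *Distribution-valued games – overview, analysis, and a segmentation-based approach*, arXiv:2103.13876 (2021).

[3] N. Caroff, O. S. Serea: *Ky-Fan and Sion theorems for the lexicographic order and applications to vectorial games and min-max control problems*, J. Convex Analysis 27(3) (2020) 1051–1072.

[4] C.-Z. Cheng, B.-L. Lin: *A two functions, noncompact topological minimax theorem*, Acta Math. Hungar. 73 (1996) 65–69.

[5] P. C. Fishburn: *On the foundations of game theory: the case of non-Archimedean utilities*, Int. J. Game Theory 1 (1972) 65–71.

[6] D. Goreac, O. S. Serea: *Min–max control problems via occupational measures*, Optimal Control Appl. Methods 35(3) (2014) 340–360.

[7] I. Joó: *A simple proof for von Neumann's minimax theorem*, Acta Sci. Math. (Szeged) 42 (1980) 91–94.

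[8] V. Komornik: *Minimax theorems for upper semicontinuous functions*, Acta Math. Acad. Sci. Hungar. 40 (1982) 159–163.

[9] H. König: *A general minimax theorem based on connectedness*, Arch. Math. 59 (1992) 55–64.

[10] S. Lahiri: *Pair-valued bi-matrix games and lexicographic equilibrium strategy profiles*, engrXiv preprint 7699 (2026).

[11] P. J. Reny: *On the existence of pure and mixed strategy Nash equilibria in discontinuous games*, Econometrica 67 (1999) 1029–1056.

[12] P. J. Reny: *Nash equilibrium in discontinuous games*, Economic Theory 61 (2016) 553–569.

[13] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

[14] M. Sion: *On general minimax theorems*, Pacific J. Math. 8 (1958) 171–176.
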